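\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{The Secure Broadcast Channel With One-Sided Receiver Side Information: A Counterexample and a Short Proof of a Corrected Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the individual secrecy inner bound of Tan, Ong and Asadi for the two-receiver discrete memoryless broadcast channel with an eavesdropper and with message side information at one receiver. As stated, that bound is false: we give a counterexample with a two-bit input. We prove that it holds, with stochastic encoding and even under strong secrecy, once its Marton penalty $I(V_1;V_2|V)$ is replaced by $I(V_1;V_2|V,Z)$. This recovers the original region for every auxiliary distribution whose new penalty is at most the old one. The proof applies one covering lemma twice and needs no Fourier-Motzkin elimination. Their capacity results for physically degraded deterministic channels stand unchanged, and we prove them directly, with zero error and zero leakage.
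\end{abstract}

\section{Introduction}

\subsection{Background}

A transmitter that serves two receivers may also be overheard by an eavesdropper. Individual secrecy asks that the eavesdropper learn almost nothing about either message taken alone. Under this criterion, Wyner's randomization \cite{Wyner} can be supplemented by using one message to hide the other, as the key of a one-time pad \cite{Shannon} or in the manner of Carleial and Hellman \cite{CH}.

Chen, Koyluoglu and Sezgin combined these techniques with Marton coding \cite{Marton}, both without side information \cite{CKSa} and when each receiver knows the other's message \cite{CKSb}. Tan, Ong and Asadi simplified the latter scheme \cite{TOAs}. These bounds restrict the auxiliary random variables by a constraint of the kind introduced by Chia and El Gamal \cite{CE}, which amounts to $I(V_1;V_2|V,Z)=0$. Here $V$ is the common layer, $V_1$ and $V_2$ are the private layers, and $Z$ is the eavesdropper's output. For joint secrecy without side information, the bounds in \cite[Theorem 3]{OSRB} and \cite[Theorem 2]{BP} avoid this restriction by charging $I(V_1;V_2|V)+I(V_1,V_2;Z|V)$ to the sum rate.

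The case in which only one receiver has side information was treated by Tan, Ong and Asadi \cite{TOA}. Their main result \cite[Theorem 1]{TOA} is an inner bound with neither the restriction nor the joint term $I(V_1,V_2;Z|V)$. Its proof uses seven message segments, twelve equivocation estimates and a Fourier-Motzkin elimination of eleven rates. We are not aware of another proof, or of an earlier correction.

\subsection{Contributions}

Our aim was a simpler proof of \cite[Theorem 1]{TOA} at full strength. No such proof exists, because the statement is false (Theorem~\ref{thm:counter}). We prove instead the statement obtained by replacing $I(V_1;V_2|V)$ with $I(V_1;V_2|V,Z)$ (Theorem~\ref{thm:inner}). For every distribution satisfying
\begin{equation}\label{eq:cond}
I(V_1;V_2|V,Z)\le I(V_1;V_2|V),
\end{equation}
this gives the entire region claimed in \cite{TOA}. The counterexample also shows that the new penalty cannot be multiplied by any constant smaller than one.

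Three changes make the proof short. First, the message known at the other receiver is placed whole in the common layer, so only one message is split. Second, a single covering lemma, which we prove in full, replaces the mutual covering lemma and all the equivocation estimates. Third, the five remaining code parameters are chosen explicitly. We also prove both capacity theorems of \cite{TOA} for physically degraded deterministic channels, at full strength, with one explicit code.

The tools are not new. The encoder is the likelihood form of Marton's encoder due to Yassaee, Aref and Gohari \cite{YAG}. We analyze it by a change of measure as in \cite{SCP}; Belzig et al.\ \cite{BGSS} do the same for mutually confidential messages. The covering lemma is a classical, conditional form of the tripartite convex-split lemma of Anshu, Jain and Warsi \cite[Lemma 2]{AJW}. Its proof follows the resolvability arguments of Hayashi \cite{Hayashi} and of Hou and Kramer \cite{HK}.

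\subsection{Paper Organization}

Section II fixes the model. Section III gives the scheme, the corrected bound and the counterexample. Section IV treats deterministic channels, and Section V concludes. The remaining proofs are in the appendices.

\section{System Model}

All alphabets are finite, logarithms are binary, and $(x)^+=\max\{x,0\}$. A pmf with sequence arguments, such as $p(z^n|v^n)$, is the product of its single-letter version. We write $\|\cdot\|$ for total variation distance and $\mathcal{T}^n_\epsilon$ for the jointly typical set of \cite{EK}.

The channel $p(y_1,y_2,z|x)$ is memoryless. Receiver $i\in\{1,2\}$ observes $Y_i^n$ and wants $M_i$, and the eavesdropper observes $Z^n$. Receiver 1 knows $M_2$ in advance.

\textit{Definition 1:} A code of length $n$ consists of
\begin{itemize}
\item independent messages $M_i$, uniform on $\{0,1\}^{k_i}$;
\item a stochastic encoder that maps $(M_1,M_2)$ to $X^n$; and
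\item decoders $\hat M_1(Y_1^n,M_2)$ and $\hat M_2(Y_2^n)$.
\end{itemize}

A pair $(R_1,R_2)$ is achievable if some sequence of codes has, for $i=1,2$,
\begin{equation*}
\tfrac{k_i}{n}\to R_i,\quad \Pr\{\hat M_i\ne M_i\}\to0,\quad \tfrac1n I(M_i;Z^n)\to0.
\end{equation*}
The secrecy is \emph{strong} if moreover $I(M_i;Z^n)\to0$. The definition in \cite{TOA} writes the encoder as a function, but the scheme there uses local randomness, as ours does. Our counterexample covers both conventions.

Our converse arguments use one observation. If $M_i$ can be recovered from a random variable $W$ with vanishing error probability, then secrecy and Fano's inequality give
\begin{equation}\label{eq:fano}
nR_i\le H(M_i|Z^n)+o(n)\le H(W|Z^n)+o(n).
\end{equation}

\section{Coding Scheme for Broadcast Channel With One-Sided Receiver Side Information}

We keep the four layers of \cite{CKSb,TOA} and change their contents. The cloud center $U^n$ carries the XOR of the leading bits of the two messages. The common satellite $V^n$ carries all of $M_2$, a prefix of $M_1$ and some random bits. Putting all of $M_2$ here costs receiver 1 nothing, since it knows $M_2$. The private satellite $V_1^n$ carries the rest of $M_1$. The private satellite $V_2^n$ carries no further message, and only helps receiver 2 to identify $V^n$ by indirect decoding \cite{NE,CE}.

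For a pmf $p=p(u)p(v|u)p(v_1,v_2|v)p(x|v_1,v_2)$ and a penalty $\kappa\ge0$, put
\begin{align*}
a_i&=I(V_i;Y_i|V)-I(V_i;Z|V),& \sigma&=a_1+a_2-\kappa,\\
b_i&=I(V;Y_i|U)-I(V;Z|U),& b&=\min\{b_1,0\},\\
g_i&=I(U,V;Y_i).
\end{align*}
Let $\mathcal{R}(p,\kappa)$ be the set of $(R_1,R_2)\in\mathbb{R}_+^2$ such that
\begin{subequations}\label{eq:region}
\begin{align}
R_1&<\sigma+b_2+b,\label{ra}\\
R_1&<g_1+\min\{a_1,\sigma\},\label{rb}\\
R_1-R_2&<b_1+\min\{a_1,\sigma\},\label{rc}\\
R_2&<b_2+\min\{a_2,\sigma+b\},\label{rd}\\
R_1+R_2&<\sigma+\min\{g_1+b_2,\,g_2+b\},\label{re}\\
0&<b+\min\{a_1,\sigma\}.\label{rf}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:inner}
For every channel and every $p$ as above, all pairs in $\mathcal{R}\big(p,I(V_1;V_2|V,Z)\big)$ are achievable with strong individual secrecy. In particular, if $p$ satisfies \eqref{eq:cond}, so are all pairs in $\mathcal{R}\big(p,I(V_1;V_2|V)\big)$.
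\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:inner}]
The first claim is proved in Appendix~\ref{AppA}. The second follows because $\mathcal{R}(p,\kappa)$ shrinks as $\kappa$ grows.
\end{IEEEproof}

\begin{remark}\label{rem:dict}
The region in \cite[Theorem 1]{TOA} is exactly the union of $\mathcal{R}\big(p,I(V_1;V_2|V)\big)$ over all $p$ with $a_2>0$. Indeed, for $\kappa=I(V_1;V_2|V)$, the quantities defined there satisfy
\begin{gather*}
R_{N1}=a_2-\kappa,\quad R_{N2}=b,\quad R_{N4}=a_1-\kappa,\\
a_1+R_{N3}=\min\{a_1,\sigma\},\\
g_2-I(V;Z|U)+R_{N5}=\min\{g_1+b_2,\,g_2+b\}.
\end{gather*}
By the chain rule, the five rate bounds there are \eqref{ra}--\eqref{re}, and the first two side conditions together are \eqref{rf}. The third side condition is $a_2>0$, which Theorem~\ref{thm:inner} does not need.
\end{remark}

\begin{remark}
Condition \eqref{eq:cond} is equivalent to
\begin{equation*}
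I(V_1,V_2;Z|V)\le I(V_1;Z|V)+I(V_2;Z|V).
\end{equation*}
It holds under the constraint of Chia and El Gamal. It also holds whenever $V_1$ or $V_2$ is a function of $V$, as in every application made in \cite{TOA}.
\end{remark}

The next theorem shows that \eqref{eq:cond} cannot simply be dropped.

\begin{theorem}\label{thm:counter}
Let $0<q<1$. Consider the channel with input $X=(A,B)\in\{0,1\}^2$ in which $Y_1=A$, $Z=A\oplus B$, and $Y_2$ equals $B$ with probability $q$ and is erased otherwise. Every achievable pair satisfies
\begin{equation}\label{eq:outer}
R_1+(1/q-1)R_2\le1.
\end{equation}
Let $p^*$ make $U,V$ constant and $(V_1,V_2)=(A,B)$ uniform. If $0\le\kappa<1-q$, then $\mathcal{R}(p^*,\kappa)$ contains pairs that are not achievable.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:counter}]
See Appendix~\ref{AppB}.
\end{IEEEproof}

Under $p^*$ we have $I(V_1;V_2|V)=0$ and $a_2=q>0$, so the case $\kappa=0$ disproves \cite[Theorem 1]{TOA}. For example, when $q=1/2$ that theorem claims $(0.9,0.4)$, whereas \eqref{eq:outer} reads $R_1+R_2\le1$. Also, $I(V_1;V_2|V,Z)=1$ and $q$ may be arbitrarily small. Hence Theorem~\ref{thm:inner} becomes false if its penalty is multiplied by any constant in $[0,1)$.

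\begin{remark}
The proof in \cite{TOA} fails in the last step of its equation (36), which bounds $I(V_1^n;Z^n|U^n,V^n)$ by about $nI(V_1;Z|U,V)$. This treats the channel from $V_1^n$ to $Z^n$ as memoryless, although $V_2^n$ comes from a codebook known to the eavesdropper. In our example that codebook has at most $2^{nq}$ words. A reliable code therefore has $I(V_1^n;Z^n)\ge n(R_1-q)-o(n)$, while $I(V_1;Z)=0$.
\end{remark}

\section{Capacity Region in Some Special Cases}

Suppose that the channel is deterministic and physically degraded. That is, $Y_1,Y_2,Z$ are functions of $X$ and can be listed in some order as $O_1,O_2,O_3$, with $O_j$ a function of $O_{j+1}$. The next theorem covers all six orders. It is \cite[Theorem 2]{TOA} when $Y_1$ is a function of $Y_2$, and \cite[Theorem 3]{TOA} when $Y_2$ is a function of $Y_1$. We reduce the channel to the linear deterministic model studied in \cite{CKSa} and apply a one-time pad.

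\begin{theorem}\label{thm:det}
For a physically degraded deterministic channel, the achievable pairs are those $(R_1,R_2)\in\mathbb{R}_+^2$ that satisfy
\begin{equation}\label{eq:det}
\begin{split}
&R_1\le\min\{H(Y_1),\,H(Y_1,Y_2|Z),\,H(Y_1|Z)+R_2\},\\
&R_2\le H(Y_2|Z),\qquad R_1+R_2\le H(Y_1,Y_2)
\end{split}
\end{equation}
for some $p(x)$. They are achieved by deterministic encoders with zero error and $I(M_1;Z^n)=I(M_2;Z^n)=0$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:det}]
The converse is in Appendix~\ref{AppC}. For achievability, use inputs of a single type that tends to $p(x)$. The resulting sequences $o_j^n$ form a type class, of size $2^{nH(O_j)+o(n)}$. Arrange these three classes as the levels of a rooted tree, the parent of $o_{j+1}^n$ being its image $o_j^n$. By permutation symmetry, all nodes on a level have equally many children. Round these numbers down to powers of two, which loses at most three bits in total, and label the retained children of each node by bit strings.

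The sender now chooses a bit string. The two receivers and the eavesdropper learn exactly its first $n_1$, $n_2$ and $n_e$ bits, where $n_i=nH(Y_i)+o(n)$ and $n_e=nH(Z)+o(n)$. Let $N=\max\{n_1,n_2\}$. Since $H(Y_i|Z)=(H(Y_i)-H(Z))^+$, \eqref{eq:det} gives
\begin{align*}
&k_1\le\min\{n_1,\,(N-n_e)^+,\,(n_1-n_e)^++k_2\},\\
&k_2\le(n_2-n_e)^+,\qquad k_1+k_2\le N
\end{align*}
for $k_1=(\lfloor nR_1\rfloor-2w)^+$ and $k_2=(\lfloor nR_2\rfloor-w)^+$, with a large enough integer $w=o(n)$.

Let $t=\min\{k_1,k_2,n_e\}$. Fill the first $n_e$ positions with the XOR of the first $t$ bits of the two messages, followed by zeros. Then write two blocks: the last $k_1-t$ bits of $M_1$, and all of $M_2$. The block of the weaker receiver goes first, and unused positions are zero. We have $k_2\le(n_2-n_e)^+$ and
\begin{align*}
k_1-t&=\max\{0,k_1-k_2,k_1-n_e\}\le(n_1-n_e)^+,\\
k_1-t+k_2&=\max\{k_2,k_1,k_1+k_2-n_e\}\le(N-n_e)^+.
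\end{align*}
So each receiver sees its own block. Receiver 1 also sees the XOR, since $t\le n_1$, and removes $M_2$ from it. The eavesdropper sees only the XOR, which is independent of each message.
\end{IEEEproof}

\section{Conclusion}

The inner bound of \cite{TOA} can fail when the eavesdropper learns more from the two private layers jointly than from the two separately. Conditioning the Marton penalty on $Z$ repairs it, and the repaired bound has a short proof that gives strong secrecy. The capacity results of \cite{TOA} for physically degraded deterministic channels are unaffected. We do not claim that the repaired bound is the capacity region in general.

\appendices
\section{}\label{AppA}
This appendix proves Theorem~\ref{thm:inner}. We begin with the covering lemma. It says that a correlated pair hidden at a random position in two long lists cannot be detected.

\begin{lemma}\label{lem:cover}
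Fix a pmf $p(w,w_1,w_2,z)$ and rates with
\begin{align*}
S_i&>I(W_i;Z|W),\quad i=1,2,\\
S_1+S_2&>\textstyle\sum_{i=1}^2I(W_i;Z|W)+I(W_1;W_2|W,Z).
\end{align*}
Let $N_i\ge2^{nS_i}$. Draw $W^n\sim p(w^n)$. Given $W^n$, independently draw $Z^n\sim p(z^n|w^n)$ and $W_i^n(l_i)\sim p(w_i^n|w^n)$ for $1\le l_i\le N_i$, $i=1,2$. Let $G_0$ be the joint law of these sequences. Let $G_1$ be their law when, for a uniformly random pair $(l_1,l_2)$, the triple $(W_1^n(l_1),W_2^n(l_2),Z^n)$ is instead drawn from $p(w_1^n,w_2^n,z^n|w^n)$. Then $\|G_1-G_0\|$ tends to zero exponentially in $n$, uniformly in $N_1,N_2$.
\end{lemma}

\begin{IEEEproof}
The density of $G_1$ with respect to $G_0$ is the average $F$ of the $N_1N_2$ ratios
\begin{equation*}
f_{l_1l_2}=\frac{p(w_1^n(l_1),w_2^n(l_2),z^n|w^n)}{p(w_1^n(l_1)|w^n)\,p(w_2^n(l_2)|w^n)\,p(z^n|w^n)}.
\end{equation*}
In nats, $D(G_1\|G_0)=\E_{G_1}\ln F$. By symmetry, we may take the hidden pair to be $(1,1)$. Condition on $(W^n,W_1^n(1),W_2^n(1),Z^n)$ and average over the other list entries. Each ratio with $l_1,l_2\ne1$ has mean $1$. Each ratio in which only $l_i$ equals $1$ has mean $h_i=p(Z^n|W^n,W_i^n(1))/p(Z^n|W^n)$. Put
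\begin{equation*}
\xi_1=h_1/N_1,\quad \xi_2=h_2/N_2,\quad \xi_3=f_{11}/(N_1N_2).
\end{equation*}
Jensen's inequality and the subadditivity of $x^\theta$, $0<\theta\le1$, give
\begin{equation*}
D(G_1\|G_0)\le\E\ln(1+\xi_1+\xi_2+\xi_3)\le\frac1\theta\sum_{j=1}^3\E\,\xi_j^\theta.
\end{equation*}
Replacing $N_i$ by $2^{nS_i}$ bounds each $\xi_j$ by a product of $n$ independent copies of a positive variable $\tau_j$ with finitely many values. The three hypotheses say exactly that $\E\ln\tau_j<0$. This is the derivative of $\E\,\tau_j^\theta$ at $\theta=0$, so $\E\,\tau_j^\theta<1$ for all small $\theta>0$. Hence the divergence decays exponentially, and Pinsker's inequality finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:inner}]
Let $\kappa=I(V_1;V_2|V,Z)$ and fix $(R_1,R_2)\in\mathcal{R}(p,\kappa)$. The scheme has nonnegative parameters $R_0,R_a,R_d,S_1,S_2$, to be chosen at the end, with
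\begin{equation}\label{eq:adm}
R_0\le R_1,\qquad R_a\le\mu\triangleq\min\{R_0,R_2\}.
\end{equation}

\textbf{Rate splitting.} A string of rate $R$ has $\lceil nR\rceil$ bits. Let $M_i$ have rate $R_i$, and let $M_0$ be the prefix of $M_1$ of rate $R_0$. Let $D,L_1,L_2$ be strings of rates $R_d,S_1,S_2$, and put $J=(M_0,M_2,D)$. Let $M_a$ be the XOR of the prefixes of rate $R_a$ of $M_1$ and $M_2$. By \eqref{eq:adm}, $M_a$ is a function of $J$.

\textbf{Codebook generation.} Draw a superposition codebook $C$, each word being drawn independently given its parent:
\begin{align*}
u^n(m_a)&\sim p(u^n),\\
v^n(j)&\sim p(v^n|u^n(m_a)),\\
v_1^n(j,m_1,l_1)&\sim p(v_1^n|v^n(j)),\\
v_2^n(j,l_2)&\sim p(v_2^n|v^n(j)).
\end{align*}
Call its law $Q$. An index $\omega=(m_1,m_2,d,l_1,l_2)$ selects one word from each layer. Let $\Omega$ be the set of indices, and give $\omega$ the weight
\begin{equation*}
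\phi_\omega(C)=\frac{p(v_1^n,v_2^n|v^n)}{p(v_1^n|v^n)\,p(v_2^n|v^n)},
\end{equation*}
evaluated at the words it selects.

\textbf{Encoding.} Given $(m_1,m_2)$, choose $(d,l_1,l_2)$ with probability proportional to $\phi_\omega(C)$, or arbitrarily if all these weights vanish. Send $X^n\sim p(x^n|v_1^n,v_2^n)$. Let $\tilde P$ be the resulting law of all variables, including $C$.

\textbf{Decoding.} Receiver 1, knowing $m_2$, looks for a unique $m_1$ with $(u^n,v^n,v_1^n,y_1^n)\in\mathcal{T}^n_\epsilon$ for some $(d,l_1)$. Receiver 2 looks for a unique $m_2$ with $(u^n,v^n,v_2^n,y_2^n)\in\mathcal{T}^n_\epsilon$ for some $(m_0,d,l_2)$.

\textbf{Analysis of the probability of error.} We first work under the law
\begin{equation*}
P(c,\omega)=Q(c)\,\phi_\omega(c)/|\Omega|,
\end{equation*}
with the channel input and outputs generated from the selected words as before. Under $P$, the index $\omega$ is uniform. Given $\omega$, the selected words and the outputs are i.i.d.\ according to $p$ and the channel, and all other words are drawn from their parents as under $Q$. So the true index passes both typicality tests with probability tending to one.

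We use the joint typicality lemma \cite[Sec.~2.5]{EK}: if $\bar W^n\sim p(\bar w^n|w^n)$ is conditionally independent of $Y^n$ given $W^n$, then $(W^n,\bar W^n,Y^n)\in\mathcal{T}^n_\epsilon$ with probability at most $2^{-n(I(\bar W;Y|W)-\delta(\epsilon))}$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. For a candidate with a wrong message, take $W$ to be the layers whose indices it shares with the true one, and $\bar W$ its other layers.

At receiver 1, such a candidate shares $j$, or only $m_a$, or neither. At receiver 2 only the last two cases occur, since $j$ contains $m_2$. Sharing $j$ fixes the prefix $m_0$ and $d$, while sharing $m_a$ divides the number of candidates by $2^{\lceil nR_a\rceil}$. By the union bound, both error probabilities vanish under $P$, for small $\epsilon$, if
\begin{subequations}\label{eq:rel}
\begin{align}
R_1-R_0+S_1&<I(V_1;Y_1|V),\label{e1}\\
R_1+R_d-R_a+S_1&<I(V,V_1;Y_1|U),\label{e2}\\
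R_1+R_d+S_1&<I(U,V,V_1;Y_1),\label{e3}\\
R_0+R_2+R_d-R_a+S_2&<I(V,V_2;Y_2|U),\label{e4}\\
R_0+R_2+R_d+S_2&<I(U,V,V_2;Y_2).\label{e5}
\end{align}
\end{subequations}

\textbf{Analysis of individual secrecy.} Assume that
\begin{subequations}\label{eq:sec}
\begin{align}
S_i&>I(V_i;Z|V),\quad i=1,2,\label{s1}\\
S_1+S_2&>I(V_1;Z|V)+I(V_2;Z|V)+\kappa,\label{s2}\\
\mu+R_d-R_a&>I(V;Z|U).\label{s3}
\end{align}
\end{subequations}
We compare $P$ with two laws $P_V$ and $P_U$. In both, $(M_1,M_2,D)$ is uniform and independent of $C\sim Q$. Under $P_V$ we draw $Z^n\sim p(z^n|v^n(J))$, and under $P_U$ we draw $Z^n\sim p(z^n|u^n(M_a))$. Since the pad $M_a$ is independent of $M_i$, the pair $(C,Z^n)$ is independent of $M_i$ under $P_U$. Below, $\delta_n$ is an exponentially small bound valid for both uses of Lemma~\ref{lem:cover}.

First condition on $(m_1,m_2,d)$. Consider $v^n(j)$, the lists $v_1^n(j,m_1,\cdot)$ and $v_2^n(j,\cdot)$, and $Z^n$. Their laws under $P$ and $P_V$ are $G_1$ and $G_0$ for $(W,W_1,W_2)=(V,V_1,V_2)$. Given these sequences, the rest of $C$ has the same law in both cases, because $U\to V\to(V_1,V_2,Z)$ is a Markov chain. By \eqref{s1}, \eqref{s2} and the lemma,
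\begin{equation}\label{eq:step1}
\|P-P_V\|\le\delta_n\quad\text{on }(M_1,M_2,C,Z^n).
\end{equation}

Next fix $i$, and condition on $M_i$, $M_a$ and the bits of $M_1$ outside $M_0$. Then $J$ is uniform on a set of at least $2^{n(\mu+R_d-R_a)-1}$ values, all with the same parent $u^n(m_a)$. Consider this parent, the list of these words $v^n(j)$, and $Z^n$. Their laws under $P_V$ and $P_U$ are $G_1$ and $G_0$ for $(W,W_1)=(U,V)$, with $W_2$ constant and its list given any positive rate. Again the rest of $C$ has the same conditional law in both cases. By \eqref{s3} and the lemma,
\begin{equation}\label{eq:step2}
\|P_V-P_U\|\le\delta_n\quad\text{on }(M_i,C,Z^n).
\end{equation}

\textbf{Choice of a codebook.} The encoder samples from $P(d,l_1,l_2|c,m_1,m_2)$. Thus $\tilde P$ and $P$ differ only in the marginal of $(M_1,M_2,C)$. This marginal is the same under $\tilde P$ and $P_V$, so \eqref{eq:step1} gives $\|\tilde P-P\|\le\delta_n$. Hence the error probability vanishes under $\tilde P$, and by \eqref{eq:step1} and \eqref{eq:step2}, $\|\tilde P-P_U\|\le3\delta_n$ on $(M_i,C,Z^n)$.

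Under both $\tilde P$ and $P_U$, the codebook has law $Q$. Markov's inequality therefore gives one codebook with vanishing error probability for which, for both $i$, the law of $(M_i,Z^n)$ is within $12\delta_n$ of a product law. Two pmfs on $N$ points at $\ell_1$ distance $\eta\le1/2$ have entropies within $\eta\log(N/\eta)$ of each other \cite[Lemma 2.7]{CK}. Here $\log N=O(n)$ and $\eta$ is exponentially small, so $I(M_i;Z^n)\to0$.

\textbf{Achievable rate region.} It remains to satisfy \eqref{eq:adm}, \eqref{eq:rel} and \eqref{eq:sec}. Let
\begin{equation*}
\lambda=\max\{-b,\;R_1-g_1,\;R_1-R_2-b_1\}.
\end{equation*}
We have $\lambda<a_1$ by \eqref{rf}, \eqref{rb} and \eqref{rc}, and $R_2-b_2<a_2$ by \eqref{rd}. Applying \eqref{rd}, \eqref{re} and \eqref{ra} to the three terms of $\lambda$ in turn gives
\begin{equation*}
\lambda+R_2-b_2<\sigma\le a_1+a_2.
\end{equation*}
So we can pick $s_1\in(\lambda,a_1)$ and $s_2\in(R_2-b_2,a_2)$ with $s_1+s_2$ below $\sigma$ and as close to it as we wish. By \eqref{ra} and \eqref{re}, we can then ensure that
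\begin{equation}\label{eq:close}
R_1-s_1-b<s_2+\min\{b_2,\,g_2-R_2\}.
\end{equation}
With $e=I(V;Z|U)$, set
\begin{align*}
R_0&=(R_1-s_1-b)^+,& S_i&=I(V_i;Y_i|V)-s_i,\\
R_a&=(\mu-e)^+,& R_d&=(e-\mu)^+.
\end{align*}
Then \eqref{eq:adm} holds because $s_1+b>0$. Conditions \eqref{s1} and \eqref{s2} say that $s_i<a_i$ and $s_1+s_2<\sigma$, and the two sides of \eqref{s3} are equal. We check \eqref{eq:rel} with $\le$ in place of $<$.
\begin{itemize}
\item Conditions \eqref{e1} and \eqref{e2} read $R_1-R_0\le s_1$ and $R_1-\mu\le s_1+b_1$. They follow from $R_1-R_0\le s_1+b$ and $s_1>\lambda$.
\item Condition \eqref{e4} reads $\max\{R_0,R_2\}\le s_2+b_2$. It follows from \eqref{eq:close} and $s_2>R_2-b_2$.
\item If $R_d>0$, then $R_a=0$, so \eqref{e3} and \eqref{e5} follow from \eqref{e2} and \eqref{e4}.
\item If $R_d=0$, then \eqref{e3} and \eqref{e5} read $R_1\le s_1+g_1$ and $R_0+R_2\le s_2+g_2$. The first follows from $s_1>\lambda$. The second follows from \eqref{eq:close} if $R_0>0$, and from $R_2<s_2+b_2\le s_2+g_2$ otherwise.
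\end{itemize}
Finally, lower $S_1$ and $S_2$ by a small $\gamma>0$ and raise $R_d$ by $\gamma/2$. All of \eqref{eq:rel} and \eqref{eq:sec} now hold strictly.
\end{IEEEproof}

\section{}\label{AppB}
This appendix verifies the counterexample.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:counter}]
Let $h=H(B^n|M_2)$. Let $T$ be the set of unerased positions, which is independent of $(M_2,B^n)$. By the chain rule, and since conditioning reduces entropy,
\begin{equation*}
H(B_T|T,M_2)\ge\sum_{j=1}^n q\,H(B_j|B^{j-1},M_2)=qh.
\end{equation*}
Also $H(B_T|T)\le qn$. Fano's inequality now gives
\begin{equation*}
nR_2-o(n)\le I(M_2;B_T|T)\le q(n-h),
\end{equation*}
so $h\le n(1-R_2/q)+o(n)$. The triple $(Z^n,B^n,M_2)$ determines $(Y_1^n,M_2)$, from which $M_1$ is decoded. By \eqref{eq:fano},
\begin{equation*}
nR_1\le H(M_2,B^n)+o(n)=nR_2+h+o(n).
\end{equation*}
Together these bounds give \eqref{eq:outer}.

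Under $p^*$, the output $Z$ is independent of each $V_i$. Thus $a_1=1$, $a_2=q$ and $b_i=g_i=0$, and \eqref{eq:region} reduces to
\begin{equation*}
R_1<1,\qquad R_2<q,\qquad R_1+R_2<1+q-\kappa.
\end{equation*}
This set contains pairs arbitrarily close to $(1-\kappa,q)$. At that point the left side of \eqref{eq:outer} equals $2-\kappa-q>1$.
\end{IEEEproof}

\section{}\label{AppC}
This appendix completes the proof of Theorem~\ref{thm:det}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:det}] \textit{(Converse)}
The message $M_2$ is recoverable from $Y_2^n$. The message $M_1$ is recoverable from $(Y_1^n,M_2)$, and hence from $(Y_1^n,Y_2^n)$. Up to $o(n)$ terms, \eqref{eq:fano} therefore gives
\begin{gather*}
nR_2\le H(Y_2^n|Z^n),\qquad nR_1\le H(Y_1^n|Z^n)+nR_2,\\
nR_1\le H(Y_1^n,Y_2^n|Z^n).
\end{gather*}
To the same accuracy, Fano's inequality alone gives
\begin{gather*}
nR_1\le I(M_1;Y_1^n|M_2)\le H(Y_1^n),\\
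n(R_1+R_2)\le H(Y_1^n,Y_2^n).
\end{gather*}
By subadditivity and concavity, each entropy here is at most $n$ times its single-letter version, evaluated at the average of the laws of $X_1,\dots,X_n$. Passing to a subsequence along which this average converges yields \eqref{eq:det}.
\end{IEEEproof}

\end{document}
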